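\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Unpenalized Least Squares Adapts to High-Dimensional\\ Mixtures of Regressions under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture of linear regressions, the coefficient vector is drawn from an unknown distribution on $\R^p$. Fitting over all probability measures avoids choosing the number of components, but the known near-parametric risk bounds for this approach are exponential in $p$. We obtain a bound linear in $p$ for unpenalized least squares over all probability measures on a compact set, assuming centered Gaussian covariates and a known noise level. At every mixture of $k$ components in that set, the integrated squared error of the fitted conditional density is at most of order $k^2p/n$, up to factors logarithmic in $n$ and in the radius of the set in noise units. No separation or minimum weight is needed, and the bound takes the form of an oracle inequality with leading constant one. It improves to $kp/n$ when the components are at least $k$ noise units apart. Without separation, $k^2p/n$ is the worst-case order for this estimator, up to logarithms, when $k\asymp p^r$ for an integer $r\ge1$ and $n$ is a large enough power of $p$. The main tool is a dimension-free inequality for the characteristic functions of probability measures near a $k$-atomic measure.
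\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X$ a vector of $p$ covariates. The mixture of linear regression model, or random coefficient model, states that $Y=X^\T\beta+\sigma\epsilon$, where $X$, $\beta\sim G^*$ and $\epsilon\sim N(0,1)$ are independent. The density of $Y$ given $X=x$ is then $f^{G^*}_x$, where
\[
f_x^G(y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\T\beta}{\sigma}\Big)\,dG(\beta)
\]
and $\phi$ is the standard normal density. The data are $n$ independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of $(X,Y)$.

The classical approach fixes the number of atoms of $G^*$ and solves a nonconvex problem. \citet{JG} instead maximize the likelihood over all probability measures on a set $K\subseteq\R^p$. For bounded designs and a ball $K$, they prove that this nonparametric maximum likelihood estimator (NPMLE) has squared Hellinger risk $O((\log n)^{p+1}/n)$. The bound is uninformative once $p$ exceeds $\log n/\log\log n$. In their simulations with a three-component mixture, accuracy falls as irrelevant covariates are added. They attribute this to the size of the class of all measures on $\R^p$, and they suggest regularizing through a search over which coefficients are random.

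This raises a basic question. If $G^*$ has $k$ atoms, can a fit over all probability measures, with no penalty and no knowledge of $k$, have risk $\mathrm{poly}(k,p)/n$? We show that it can when the design is centered Gaussian. The estimator keeps the constraint set of the NPMLE and uses the least squares criterion for densities (see, e.g., \citealp{Scott}):
\begin{equation}\label{eq:ls}
\hat G\in\operatorname*{argmin}\Big\{\frac1n\sum_{i=1}^n\Big(\int f^G_{x_i}(y)^2\,dy-2f^G_{x_i}(y_i)\Big):\ G\text{ is a probability measure on }K\Big\}.
\end{equation}
By Plancherel's identity, this is a minimum distance method based on characteristic functions, in the spirit of \citet{BM}.

We prove that $\hat G$ has risk at most $k^2p/n$, up to logarithms, at every $k$-atomic $G^*$ on $K$. The atoms may be arbitrarily close and their weights arbitrarily small. Such a mixture has about $kp$ parameters, so giving up all regularization costs at most a factor $k$. We also show that this factor is really paid at certain tightly clustered mixtures, and that it disappears under wide separation.

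Section~\ref{sec:geometry} gives the deterministic inequality behind these results. Section~\ref{sec:accuracy} states the risk bounds and compares them with earlier work. Section~\ref{sec:discussion} describes their limitations. All proofs are in Appendix~\ref{app}. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Existence and Geometry}\label{sec:geometry}

Throughout, $K$ is nonempty and compact, and $\hat G$ is any measurable solution of \eqref{eq:ls}.

\begin{proposition}\label{prop:exist}
Problem \eqref{eq:ls} has a solution. If $G_0$ is a probability measure on $K$ and $g=f^{\hat G}-f^{G_0}$, then
\begin{equation}\label{eq:foc}
\sum_{i=1}^n\int g_{x_i}(y)^2\,dy\le\sum_{i=1}^n\Big(g_{x_i}(y_i)-\int g_{x_i}(y)f^{G_0}_{x_i}(y)\,dy\Big).
\end{equation}
\end{proposition}

Let $\gamma=N(0,I_p)$ and let $\HH$ be the complex Hilbert space $L^2(\gamma)$. We write $\|\cdot\|$ both for its norm and for the Euclidean norm. Put
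\[
e_\beta(x):=e^{\ii x^\T\beta},\qquad \varphi_G:=\int e_\beta\,dG(\beta).
\]
Thus $\|\varphi_G-\varphi_{G_0}\|$ is the maximum mean discrepancy between $G$ and $G_0$ for the Gaussian kernel.

\begin{theorem}\label{thm:geom}
Let $G_0$ be a probability measure on $\R^p$ with $k$ atoms, and let $m=k^2$. There is a subspace $W\subset\HH$ with $\dim W\le m(p+1)$ such that, for every probability measure $G$ on $\R^p$,
\begin{equation}\label{eq:geom}
\int\dist(e_\beta,W)\,dG(\beta)\le C\sqrt m\,\|\varphi_G-\varphi_{G_0}\|.
\end{equation}
If the atoms are at least $C_1\sqrt{\log(2k)}$ apart, for a universal constant $C_1$, the same holds with $m=k$.
\end{theorem}

What matters in \eqref{eq:geom} is that the distance lies inside the integral and appears to the first power. If $\|\varphi_G-\varphi_{G_0}\|\le\varepsilon$, then $\varphi_G-\varphi_{G_0}$ is an element of $W$ plus a mixture, of total mass at most $Ck\varepsilon$, of unit vectors indexed by $\beta$. The first part has at most $k^2(p+1)$ degrees of freedom. The second lies in a small multiple of the convex hull of a $p$-parameter family. Up to logarithms, neither can correlate with the noise by more than $\varepsilon\sqrt{k^2p/n}$.

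The count $k^2p$ has an algebraic explanation, which we do not use in the proof. The ideal $I$ of polynomials vanishing at $k$ points has at most $kp$ generators, so $I^2$ has codimension at most $k+k^2p$. For distinct points the codimension is only $k(p+1)$, but the larger bound is the one that remains valid as the points merge.

\section{Theoretical Accuracy Results}\label{sec:accuracy}

In this section $n\ge3$, $\sigma$ is known, and $X\sim N(0,\Sigma)$ for a positive definite $\Sigma$ that need not be known. Coefficients are measured in noise units:
\[
|\beta|_*:=\|\Sigma^{1/2}\beta\|/\sigma,\qquad R:=\max_{\beta\in K}|\beta|_*,\qquad L:=\log\{n(2+R)\}.
\]
For a finitely supported $G$, let $\Delta(G)$ be the smallest $|\cdot|_*$-distance between two of its atoms, with $\Delta(G)=\infty$ for a point mass. The loss is
\[
\DD^2(f,f'):=\sigma\,\E_X\int\{f_X(y)-f'_X(y)\}^2\,dy,
\]
where the factor $\sigma$ removes the units of $Y$. The main result does not assume that the mixture model is correct.

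\begin{theorem}[Sharp oracle inequality]\label{thm:oracle}
Let $X\sim N(0,\Sigma)$, and let $Y$ have any conditional density $f^*$ with $\DD(f^*,0)<\infty$. For every $k\ge1$ and every probability measure $G_0$ on $K$ with $k$ atoms,
\[
\E\,\DD^2(f^{\hat G},f^*)\le\DD^2(f^{G_0},f^*)+CL^{9/2}\,\frac pn\Big(k+\frac{k^2}{\max\{1,\Delta(G_0)\}}\Big).
\]
\end{theorem}

If $f^*=f^{G^*}$ for a $k$-atomic $G^*$ on $K$, the risk is therefore at most $CL^{9/2}k^2p/n$. It is at most $CL^{9/2}kp/n$ when $\Delta(G^*)\ge k$. The signal-to-noise ratio enters only through $L$. The next result shows that the factor $k^2$ belongs to the estimator and not only to the proof.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix an integer $r\ge1$ and put $q=2r+1$. Let $\Sigma=I_p$ and $\sigma=1$, and let $K$ be a closed ball about the origin with radius between $1$ and $n$. There are $c_r,p_r>0$, depending only on $r$, with the following property. If $p\ge p_r$, $k=2(2p)^r$ and $p^{4q(q+1)}\le n\le\exp(p^{1/4})$, then some $G^*$ with at most $k$ atoms in the unit ball satisfies
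\[
\E\,\DD^2(f^{\hat G},f^{G^*})\ge\frac{c_r}{(\log n)^{9/2}}\,\frac{k^2p}{n}.
\]
\end{theorem}

We give three consequences of Theorem~\ref{thm:oracle}. In each, $X\sim N(0,\Sigma)$ and the model holds with $G^*$ supported on $K$.

\begin{corollary}[Total variation]\label{cor:tv}
If $G^*$ has $k$ atoms, then
\[
\E\Big(\E_X\int|f^{\hat G}_X(y)-f^{G^*}_X(y)|\,dy\Big)^2\le CL^5\,\frac{k^3p}{n}.
\]
\end{corollary}

\begin{corollary}[Unknown low-dimensional support]\label{cor:sub}
Suppose that the support of $G^*$ lies in an affine subspace of dimension $s$ and has $|\cdot|_*$-diameter at most $\rho$, where $\rho\ge1$. Then
\[
\E\,\DD^2(f^{\hat G},f^{G^*})\le CL^{9/2}\{C\rho^2(s+\log n)\}^{2s}\,\frac pn.
\]
\end{corollary}

Here $G^*$ may be continuous. Under Gaussian design, the corollary covers the partitioned model of \citet[Section~5.4]{JG}, in which $s$ coefficients are random and the rest are fixed. The exponent of the logarithm depends on $s$ instead of $p$, and no search over the $\binom ps$ partitions is needed.

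To measure the error of $\hat G$ itself, let $\mathfrak W(G,G')$ be the infimum of $\E\min\{1,|\beta-\beta'|_*\}$ over couplings of $\beta\sim G$ and $\beta'\sim G'$.

\begin{corollary}[Mixing distribution]\label{cor:mix}
If $G^*$ has $k$ atoms and $\Delta(G^*)\ge C_1\sqrt{\log(2k)}$, then
\[
\E\,\mathfrak W^4(\hat G,G^*)\le CL^{9/2}\,\frac{k^3p}{n}.
\]
\end{corollary}

\noindent\textbf{Relation to Existing Results:}
Adaptation of an unpenalized fit to finite mixtures is known in fixed dimension. For Gaussian location mixtures, \citet{SG} bound the squared Hellinger risk of the NPMLE by $k/n$ times a power of $\log n$ that grows linearly with the dimension. \citet{ZV} remove the logarithms at a fixed finite mixture, and \citet{HSW} show that the number of fitted atoms is then bounded in probability. These results do not give bounds polynomial in the dimension. To our knowledge, Theorem~\ref{thm:oracle} is the first fast rate for an unpenalized fit over all mixing measures that is polynomial in both $k$ and $p$ and requires no separation.

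Procedures that are given $k$ address a different question. A covering argument gives order $kp/n$, up to logarithms, for the nonconvex fit over $k$-atomic measures. \citet{Doss} find optimal rates for high-dimensional location mixtures with bounded $k$. For mixtures of regressions, \citet{DK} give a quasi-polynomial time algorithm, and a polynomial time algorithm appears in \citet{Poly}. Our contribution concerns what the convex fit achieves unaided, and does not lower the sample complexity of the problem.

That nonnegativity can replace a penalty is known in sparse and low-rank regression \citep{SH,SLH} and in one-dimensional super-resolution \citep{SRR}. Analyses of penalized least squares over measures, such as \citet{TBR} and \citet{DGMM}, build dual certificates under a separation condition. The certificate in Lemma~\ref{lem:cert} is a version of the sum-of-squares certificate from the multivariate Prony method \citep{KPRO}, combined with the usual trace argument for positive semidefinite matrices. It controls only the integral of a \emph{squared} distance, which is too weak for a rate of order $1/n$. The new step is Lemma~\ref{lem:coercive}, which bounds the distance to a larger space by that squared distance.

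The passage to random design uses iterated removal of high-leverage points, as in \citet{DV}, and a chaining argument of the kind introduced by \citet{Rud}. Obtaining leading constant one from convexity is standard \citep{Bellec}.

\section{Discussion}\label{sec:discussion}

\subsection{On Computation}
Restricted to a finite set of candidate atoms, \eqref{eq:ls} is a quadratic program over the simplex. Theorem~\ref{thm:oracle} applies to any such set chosen independently of the data, because $K$ may be finite. Finding good candidates in high dimensions is a separate problem, and we do not claim that \eqref{eq:ls} can be solved in polynomial time.

\subsection{Unresolved Questions}
\noindent\textbf{Other designs}: The proof splits a centered Gaussian covariate into two independent halves. It does not cover an intercept or a general bounded design.

\noindent\textbf{Other losses}: The results concern least squares. They give no rate for the NPMLE and no fast rate in Hellinger distance, both of which are sensitive to regions where $f^*$ is small.

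\noindent\textbf{Few components}: Theorem~\ref{thm:lower} treats $k\asymp p^r$. When $k$ is much smaller than $p$, we do not know the exact worst-case dependence on $k$. The power of $L$ has not been optimized.

\appendix
\section{Proofs}\label{app}

Replacing $(x,y,\beta)$ by $(\Sigma^{-1/2}x,\,y/\sigma,\,\Sigma^{1/2}\beta/\sigma)$, we assume that $\Sigma=I_p$ and $\sigma=1$. Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. For a fixed $G_0$ and a function $g=g_x(y)$, write
\[
N[g](x):=\int g_x(y)^2\,dy,\qquad Z[g](x,y):=g_x(y)-\int g_x(y')f_x^{G_0}(y')\,dy'.
\]
With $g=f^G-f^{G_0}$, the criterion in \eqref{eq:ls} equals its value at $G_0$ plus $P_n(N[g]-2Z[g])$.

\subsection{Proof of Proposition~\ref{prop:exist}}

We have $\int f_x^G(y)^2dy=(4\pi)^{-1/2}\iint e^{-(x^\T(\beta-\beta'))^2/4}dG(\beta)dG(\beta')$. Hence the criterion is continuous on the weakly compact set of probability measures on $K$, and it attains its minimum. Let $g=f^{\hat G}-f^{G_0}$. Along the segment $G_0+\lambda(\hat G-G_0)$, the criterion is a constant plus $\lambda^2P_nN[g]-2\lambda P_nZ[g]$. This is minimized over $[0,1]$ at $\lambda=1$, so $P_nN[g]\le P_nZ[g]$. \qed

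\subsection{Proof of Theorem~\ref{thm:geom}}

Let $\beta_1,\dots,\beta_k$ be the atoms of $G_0$. Write $b=\beta/\sqrt2$ and $b_j=\beta_j/\sqrt2$. Let $V$ be the span of $e_{b_1},\dots,e_{b_k}$, let $\Pi$ be the orthogonal projection onto $V$, and put $\Pi^\perp=1-\Pi$. Note that $V$ is closed under partial differentiation. Define
\[
\omega(\beta):=\|\Pi^\perp e_b\|^2=1-\|\Pi e_b\|^2.
\]
An \emph{exponential sum} is a finite linear combination of functions $e_\beta$. Exponential sums are dense in $\HH$.

\begin{lemma}\label{lem:cert}
Every probability measure $G$ satisfies $\int\omega\,dG\le\sqrt k\,\|\varphi_G-\varphi_{G_0}\|$.
\end{lemma}

\begin{proof}
Let $\psi_1,\dots,\psi_k$ be an orthonormal basis of $V$. Both measures have mass one and $\omega$ vanishes at each $\beta_j$, so
\[
\int\omega\,dG=\int\|\Pi e_b\|^2\,d(G_0-G)=\iint(\varphi_{G_0}-\varphi_G)\Big(\frac{u-v}{\sqrt2}\Big)\sum_{j=1}^k\overline{\psi_j(u)}\psi_j(v)\,d\gamma(u)d\gamma(v).
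\]
The sum has norm $\sqrt k$ in $L^2(\gamma\otimes\gamma)$, and $(u-v)/\sqrt2$ has law $\gamma$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma uses the Tur\'an--Nazarov inequality \citep{Naz}. It states that if $w(s)=\sum_{j=1}^kc_je^{\ii\lambda_js}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|w|\le(C|I|/|E|)^{k-1}\sup_E|w|$.

\begin{lemma}\label{lem:grad}
If $h$ is an exponential sum orthogonal to $V$, then $\sum_{a=1}^p\|\Pi\partial_ah\|^2\le Ck\|h\|^2$.
\end{lemma}

\begin{proof}
Let $S$ be the span of $b_1,\dots,b_k$, let $d\le k$ be its dimension, and let $x_S$ be the projection of $x$ onto $S$. Functions in $V$ depend only on $x_S$. We first show that
\begin{equation}\label{eq:moment}
\int\|x_S\|^2|w|^2\,d\gamma\le Ck\|w\|^2\qquad\text{for all }w\in V.
\end{equation}
We may assume $d\ge1$. Use polar coordinates $x_S=\sqrt k\,s\theta$ in $S$ and fix the direction $\theta$. The radial weight is proportional to $\nu(s)=s^{d-1}e^{-ks^2/2}$, and $w$ is a sum of at most $k$ exponentials in $s$ with real frequencies. Put
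\[
\alpha:=\int_1^2|w|^2\,ds\le e^{2k}\int_0^\infty|w|^2\nu\,ds.
\]
We have $|w|^2\le2\alpha$ on at least half of $[1,2]$. The Tur\'an--Nazarov inequality therefore gives $|w(s)|^2\le2\alpha(Cs)^{2k}$ for $s\ge2$. For a large universal constant $A$, it follows that
\[
\int_A^\infty s^2|w|^2\nu\,ds\le2\int_A^\infty\big(Cs^4e^{-s^2/2}\big)^k\,ds\int_0^\infty|w|^2\nu\,ds\le\int_0^\infty|w|^2\nu\,ds.
\]
Hence $\int s^2|w|^2\nu\le(A^2+1)\int|w|^2\nu$. Integrating over $\theta$ proves \eqref{eq:moment}.

Now take $\mathbf w=(w_1,\dots,w_p)\in V^p$. By Gaussian integration by parts, and because $\partial_aw_a\in V$,
\[
\sum_a\langle\partial_ah,w_a\rangle=\Big\langle h,\sum_a(x_aw_a-\partial_aw_a)\Big\rangle=\langle h,x^\T\mathbf w\rangle.
\]
Integrating first over $x-x_S$ and then using \eqref{eq:moment}, we get
\[
\|x^\T\mathbf w\|^2\le\sum_a\int(\|x_S\|^2+1)|w_a|^2\,d\gamma\le Ck\sum_a\|w_a\|^2.
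\]
The choice $w_a=\Pi\partial_ah$ proves the lemma.
\end{proof}

Define the isometry $\iota:\HH\to L^2(\gamma\otimes\gamma)$ by $(\iota g)(u,v)=g((u+v)/\sqrt2)$. Let $\Pi_1$ and $\Pi_2$ denote $\Pi$ acting on $u$ and on $v$, and set
\[
T:=\Pi_1^\perp\Pi_2^\perp\,\iota.
\]
Since $(\iota e_\beta)(u,v)=e_b(u)e_b(v)$, we have
\begin{equation}\label{eq:Te}
\|Te_\beta\|=\omega(\beta).
\end{equation}

\begin{lemma}\label{lem:coercive}
There are a universal constant $C_2$ and a bounded linear map $U:\HH\to\mathbb C^{k^2(p+1)}$ such that
\[
\|g\|^2\le C_2k\|Tg\|^2+\|Ug\|^2\qquad\text{for all }g\in\HH.
\]
\end{lemma}

\begin{proof}
Let $g$ be an exponential sum and put $h=\iota g$. Decompose $h$ into four orthogonal pieces:
\[
h_0=\Pi_1\Pi_2h,\qquad F=\Pi_1\Pi_2^\perp h,\qquad F'=\Pi_1^\perp\Pi_2h,\qquad Tg=\Pi_1^\perp\Pi_2^\perp h.
\]
Each is an exponential sum in $(u,v)$. Since $h$ is symmetric, $F'(u,v)=F(v,u)$, and so
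\begin{equation}\label{eq:pyth}
\|g\|^2=\|h_0\|^2+2\|F\|^2+\|Tg\|^2.
\end{equation}

Let $B=\nabla_u-\nabla_v$. In the independent standard Gaussian coordinates $x=(u+v)/\sqrt2$ and $z=(u-v)/\sqrt2$, we have $B=\sqrt2\,\nabla_z$. The function $(F-F')/2$ is the part of $F$ that is odd in $z$, so its squared norm is at most the expected conditional variance of $F$ given $x$. Orthogonality of $F$ and $F'$ and the Gaussian Poincar\'e inequality in $z$ give
\begin{equation}\label{eq:poinc}
\|F\|^2=2\Big\|\frac{F-F'}2\Big\|^2\le2\|\nabla_zF\|^2=\|BF\|^2.
\end{equation}

We next compute $BF$, letting projections act on vectors componentwise. Because $V$ is closed under differentiation, $BF$ lies in the range of $\Pi_1$, while $Bh_0$ and $BF'$ lie in the range of $\Pi_2$. Also $Bh=0$, since $h$ depends only on $u+v$. Applying $\Pi_1\Pi_2^\perp$ to this identity yields
\[
\Pi_1\Pi_2^\perp BF=-\Pi_1\Pi_2^\perp B\,Tg=-\Pi_1\nabla_uTg.
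\]
The last equality uses $\Pi_1\nabla_vTg=\nabla_v\Pi_1Tg=0$ and $\Pi_2^\perp Tg=Tg$. For each fixed $v$, Lemma~\ref{lem:grad} applies to $Tg(\cdot,v)$. Therefore
\begin{equation}\label{eq:BF}
\|BF\|^2=\|\Pi_1\Pi_2BF\|^2+\|\Pi_1\nabla_uTg\|^2\le\|\Pi_1\Pi_2BF\|^2+Ck\|Tg\|^2.
\end{equation}

Set $Ug=(h_0,\sqrt2\,\Pi_1\Pi_2BF)\in(V\otimes V)^{p+1}$, a space of dimension $k^2(p+1)$. After integration by parts, each coordinate of $\Pi_1\Pi_2BF$ is the inner product of $F$ with a fixed square integrable function. Thus $U$ extends to a bounded map on $\HH$. Inequalities \eqref{eq:pyth}--\eqref{eq:BF} prove the lemma for exponential sums, and density proves it in general.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Let $W$ be the spectral subspace of $T^*T$ for the interval $[0,1/(C_2k))$. Every nonzero $g\in W$ has $C_2k\|Tg\|^2<\|g\|^2$, so $Ug\ne0$ by Lemma~\ref{lem:coercive}. Hence $\dim W\le k^2(p+1)$. The spectral theorem also gives $\dist(g,W)^2\le C_2k\|Tg\|^2$ for every $g\in\HH$. By \eqref{eq:Te},
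\[
\dist(e_\beta,W)\le\sqrt{C_2k}\;\omega(\beta).
\]
Lemma~\ref{lem:cert} now gives \eqref{eq:geom} with $m=k^2$.

In the separated case, take instead the span $W$ of the $k(p+1)$ functions $e_{\beta_j}$ and $x_ae_{\beta_j}$. Given $\beta$, let $\beta_j$ be a nearest atom and put $d(\beta)=\min\{1,\|\beta-\beta_j\|\}$. The bound $|e^{\ii t}-1-\ii t|\le t^2/2$ and $\|e_\beta\|=1$ give $\dist(e_\beta,W)\le d(\beta)^2$.

Let $\kappa(\beta,\beta')=\langle e_b,e_{b'}\rangle=e^{-\|\beta-\beta'\|^2/4}$. For $l\ne j$, the segment from $\beta_j$ to $\beta$ stays at distance at least $\frac12C_1\sqrt{\log(2k)}$ from $\beta_l$. If $C_1$ is large, $\kappa(\cdot,\beta_l)$ and its gradient are bounded there by $1/(10k)$. Thus
\begin{equation}\label{eq:sep}
\kappa(\beta_j,\beta_l)\le\frac1{10k},\qquad|\kappa(\beta,\beta_l)-\kappa(\beta_j,\beta_l)|\le\frac{d(\beta)}{10k}\qquad(l\ne j).
\end{equation}
In particular, the Gram matrix of $e_{b_1},\dots,e_{b_k}$ has eigenvalues at least $1/2$.

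Put $w=e_b-\kappa(\beta,\beta_j)e_{b_j}$. Then $w\perp e_{b_j}$ and $\|w\|^2=1-\kappa(\beta,\beta_j)^2\ge d(\beta)^2/3$. Since $1-\kappa(\beta,\beta_j)\le d(\beta)$, \eqref{eq:sep} gives $|\langle w,e_{b_l}\rangle|\le d(\beta)/(5k)$ for $l\ne j$. Hence $\|\Pi w\|^2\le2\sum_l|\langle w,e_{b_l}\rangle|^2\le d(\beta)^2/6$, and $\omega(\beta)=\|\Pi^\perp w\|^2\ge d(\beta)^2/6$. By Lemma~\ref{lem:cert},
\begin{equation}\label{eq:d2}
\int\dist(e_\beta,W)\,dG\le\int d(\beta)^2\,dG\le6\sqrt k\,\|\varphi_G-\varphi_{G_0}\|.
\end{equation}
This is \eqref{eq:geom} with $m=k$.
\end{proof}

\subsection{Empirical Process Result: Proposition~\ref{prop:ep} and its proof}

We use symmetrization, the contraction principle and Dudley's entropy bound in their usual forms \citep{LT}, together with two further facts.
\begin{itemize}
\item \emph{Dual Sudakov inequality} \citep[Section~3.3]{LT}. For a seminorm $\|\cdot\|_\circ$ on a Euclidean space, the unit ball has $\eta$-metric entropy at most $C\eta^{-2}(\E\|\mathbf g\|_\circ)^2$, where $\mathbf g$ is standard Gaussian.
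\item \emph{Bousquet's inequality} \citep{Bou}. Let $S=\sup_f|(P_n-P)f|$ over a separable class with $|f|\le1$ and $Pf^2\le\varepsilon^2$. With probability at least $1-e^{-s}$, we have $S\le2\E S+C\varepsilon\sqrt{s/n}+Cs/n$.
\end{itemize}

\begin{proposition}\label{prop:ep}
Let $K'$ be a compact subset of the ball of radius $nR$ about the origin. Let $G_0$ be a probability measure with $k$ atoms in $K'$, where $k,p\le n$. Suppose that the conclusion of Theorem~\ref{thm:geom} holds for $G_0$ with $m\in\{k,k^2\}$. Let $\zeta(x,y)$ be measurable with $|\zeta|\le2$. For probability measures $G$ on $K'$, put
\[
h_G:=\varphi_G-\varphi_{G_0},\qquad\Xi(G):=|(P_n-P)(\zeta h_G)|+\big|(P_n-P)|h_G|^2\big|.
\]
Then
\[
\E\sup_G\Big\{\Xi(G)-CL^2\sqrt{\frac{mp}n}\,\|h_G\|\Big\}\le CL^{7/2}\,\frac{p\sqrt m}{n}.
\]
\end{proposition}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent random signs and write $\mathcal R_nh=n^{-1}\sum_i\xi_ih(x_i)$. The main task is to prove, for every $\varepsilon>0$, that
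\begin{equation}\label{eq:rad}
\E\sup_{\|h_G\|\le\varepsilon}|\mathcal R_nh_G|\le CL^2\varepsilon\sqrt{\frac{mp}n}+CL^{7/2}\frac{p\sqrt m}n.
\end{equation}
The difficulty is that functions in $W$ are known only to be square integrable.

\emph{Step 1: discretization.} Choose an $n^{-2}$-net of $K'$ that contains the atoms of $G_0$ and has log-cardinality at most $CpL$. Moving the mass of $G$ to the net changes $h_G(x)$ by at most $\|x\|/n^2$, a function whose $L^2(\gamma)$ norm is at most $1/n$. In proving \eqref{eq:rad}, we may therefore assume that $K'$ is this net.

\emph{Step 2: a bounded approximation.} Put $D=m(p+1)$ and $E_1=\R^p$. As long as $\gamma(E_l)>n^{-2}$, let $\Phi_l(x)$ be a vector listing an orthonormal basis of the restriction of $W$ to $E_l$, in the space $L^2(\gamma(\cdot\mid E_l))$. Let $Q_l$ be the corresponding orthogonal projection, and set
\[
A_l=\{x\in E_l:\|\Phi_l(x)\|^2\le2D\},\qquad E_{l+1}=E_l\setminus A_l.
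\]
Markov's inequality gives $\gamma(E_{l+1})\le\gamma(E_l)/2$, so the construction ends after $J\le CL$ steps. Define
\[
Qg:=\sum_{l=1}^J\mathbf 1_{A_l}Q_lg,\qquad r_\beta:=e_\beta-Qe_\beta.
\]
The linear map $Q$ has rank at most $JD$. Each $Q_l$ is a contraction and a best approximation on $E_l\supseteq A_l$, and $|r_\beta|=1$ on $E_{J+1}$. Therefore
\begin{equation}\label{eq:Q}
\|Qg\|^2\le J\|g\|^2,\qquad\|r_\beta\|^2\le J\dist(e_\beta,W)^2+n^{-2}.
\end{equation}
Let $\Phi=(\mathbf 1_{A_l}\Phi_l)_{l\le J}$. Since $|e_\beta|=1$, we can write
\begin{equation}\label{eq:feat}
Qe_\beta(x)=\Phi(x)^\T c(\beta)\qquad\text{with }\|\Phi(x)\|^2\le2D\text{ and }\|c(\beta)\|^2\le J.
\end{equation}

\emph{Step 3: empirical norms of the remainders.} Condition on the design, and give $\{r_\beta\}\cup\{0\}$ the metric $\|r-r'\|_\infty=\max_i|r(x_i)-r'(x_i)|$. Its $\eta$-entropy is at most $CpL$ for every $\eta$, and its diameter is at most $C\sqrt{JD}$. For $\eta\ge4$, it suffices to cover the functions $Qe_\beta$ at scale $\eta/2$. By \eqref{eq:feat} and the dual Sudakov inequality for the seminorm $\max_i|\Phi(x_i)^\T c|$, the entropy is then at most $CJD(\log n)/\eta^2$. Since $D\le2n^3$, the entropy integral is at most $CL^2\sqrt D$.

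For $\delta>0$, let $\mathcal F_\delta=\{r_\beta:\|r_\beta\|\le\delta\}\cup\{0\}$ and $U_\delta^2=\max_{r\in\mathcal F_\delta}P_n|r|^2$. Given the design, the process $r\mapsto\sqrt n\,\mathcal R_n|r|^2$ is sub-Gaussian on $\mathcal F_\delta$ for the metric $2U_\delta\|\cdot\|_\infty$. Put $\tau=L^2\sqrt{D/n}$. Symmetrization and Dudley's bound give $\E U_\delta^2\le\delta^2+C\tau\,\E U_\delta$, so $\E U_\delta\le\delta+C\tau$. The maximal inequality for a finite class now yields
\[
\E\max_{r\in\mathcal F_\delta}|\mathcal R_nr|\le C\sqrt{pL/n}\,(\delta+\tau).
\]

Let $\Theta$ be the sum of $(\delta+\tau)^{-1}\max_{r\in\mathcal F_\delta}|\mathcal R_nr|$ over the $O(L)$ values $\delta=2^j/n$ in $[1/n,2\sqrt{J+1}]$. Since $\|r_\beta\|\le\sqrt{J+1}$ and $\tau\ge1/n$,
\begin{equation}\label{eq:Theta}
\E\Theta\le CL^{3/2}\sqrt{p/n},\qquad|\mathcal R_nr_\beta|\le2\Theta(\|r_\beta\|+\tau)\quad\text{for all }\beta\in K'.
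\end{equation}

\emph{Step 4: proof of \eqref{eq:rad}.} Let $\|h_G\|\le\varepsilon$, and write
\[
h_G=Qh_G+\int r_\beta\,d(G-G_0).
\]
The first term has norm at most $\sqrt J\varepsilon$ and lies in a fixed space of dimension at most $JD$. Expanding in an orthonormal basis of that space gives $\E\sup|\mathcal R_nQh_G|\le J\varepsilon\sqrt{D/n}$. For the second term, \eqref{eq:Q} and \eqref{eq:geom}, applied to both $G$ and $G_0$, give
\[
\int\|r_\beta\|\,d(G+G_0)\le C\sqrt{Jm}\,\varepsilon+2/n.
\]
By \eqref{eq:Theta}, this term contributes at most $CL^{3/2}\sqrt{p/n}\,(\sqrt{Jm}\,\varepsilon+\tau)$. Adding the two bounds proves \eqref{eq:rad}.

\emph{Step 5: conclusion.} Split $\zeta$ and $h_G$ into real and imaginary parts, all bounded by $2$. Symmetrization and contraction show that $\E\sup_{\|h_G\|\le\varepsilon}\Xi(G)$ also satisfies the bound \eqref{eq:rad}. The functions $\zeta h_G$ and $|h_G|^2$ are bounded by $4$ and have second moments at most $4\varepsilon^2$. Apply Bousquet's inequality with $s=CL$ at each $\varepsilon=2^j/n$ in $[1/n,4]$. With probability at least $1-1/n$, simultaneously for all $G$,
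\[
\Xi(G)\le CL^2\sqrt{mp/n}\,\|h_G\|+CL^{7/2}p\sqrt m/n.
\]
Since $\Xi(G)\le16$ always, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $\hat g=f^{\hat G}-f^{G_0}$. Expanding the squares shows that
\[
\mathcal E:=\DD^2(f^{\hat G},f^*)-\DD^2(f^{G_0},f^*)=P(N[\hat g]-2Z[\hat g]).
\]
This is bounded by a universal constant, so we may assume $kp\le n$. By \eqref{eq:foc},
\begin{equation}\label{eq:basic}
\mathcal E\le2(P_n-P)(Z[\hat g]-N[\hat g])-PN[\hat g].
\end{equation}

We treat one frequency at a time. Put
\[
h_t(x)=\varphi_{\hat G}(tx)-\varphi_{G_0}(tx),\qquad\zeta_t(x,y)=e^{-\ii ty}-e^{-t^2/2}\,\overline{\varphi_{G_0}(tx)}.
\]
Fourier inversion and Plancherel's identity give
\begin{equation}\label{eq:fourier}
Z[\hat g]=\frac1{2\pi}\int e^{-t^2/2}\zeta_th_t\,dt,\qquad N[\hat g]=\frac1{2\pi}\int e^{-t^2}|h_t|^2\,dt.
\end{equation}
Let $\Xi_t=|(P_n-P)(\zeta_th_t)|+|(P_n-P)|h_t|^2|$. Then \eqref{eq:basic} implies
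\begin{equation}\label{eq:int}
\mathcal E\le\frac1{2\pi}\int\big(2e^{-t^2/2}\,\Xi_t-e^{-t^2}\|h_t\|^2\big)\,dt.
\end{equation}
Since $\Xi_t\le16$, the range $|t|>t_n:=2\sqrt{\log n}$ contributes at most $C/n^2$.

For $0<|t|\le t_n$, apply Proposition~\ref{prop:ep} to $K'=tK$ and to the image of $G_0$ under $\beta\mapsto t\beta$. By Theorem~\ref{thm:geom}, we may take $m=m_t$, where $m_t=k$ if $|t|\Delta(G_0)\ge C_1\sqrt{\log(2k)}$ and $m_t=k^2$ otherwise. This gives
\begin{equation}\label{eq:Xit}
\Xi_t\le a_t\|h_t\|+Y_t,\qquad a_t=CL^2\sqrt{\frac{m_tp}n},\qquad\E Y_t\le CL^{7/2}\frac{p\sqrt{m_t}}n,
\end{equation}
where $Y_t=(\Xi_t-a_t\|h_t\|)_+$. By the inequality $2ab-b^2\le a^2$, the integrand in \eqref{eq:int} is at most $a_t^2+2Y_t$. Therefore
\[
\E\,\mathcal E\le CL^4\,\frac pn\int_{-t_n}^{t_n}m_t\,dt+\frac C{n^2}.
\]
Finally,
\[
\int_{-t_n}^{t_n}m_t\,dt\le2kt_n+2k^2\min\Big\{t_n,\frac{C_1\sqrt{\log(2k)}}{\Delta(G_0)}\Big\}\le C\sqrt L\Big(k+\frac{k^2}{\max\{1,\Delta(G_0)\}}\Big),
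\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof constants may depend on $r$. We construct a $G^*$ near which the criterion can be lowered by order $k^2p/n$, and then show that such a gain forces a large error.

\emph{Construction.} By \citet{ABI}, there is a distribution $\nu$ on $\{-1,1\}^p$ with at most $2(2p)^r=k$ atoms under which any $q=2r+1$ coordinates are independent and uniform. Let $M=\binom pq$, so that $ck^2p\le M\le p^q$. For a constant $c_0\in(0,1]$ to be chosen, put
\[
\alpha=c_0/\sqrt n,\qquad\delta=(\alpha M)^{1/q}.
\]
Since $\delta\le pn^{-1/(2q)}$ and $n\ge p^{4q(q+1)}$, we have $(\delta p)^{q+1}\le n^{-1/2}$. Consequently
\begin{equation}\label{eq:small}
\E(\delta\|X\|_1)^{2q+2}\le C/n.
\end{equation}
Let $G^*=G_0$ be the law of $\delta s$ for $s\sim\nu$. Its atoms lie in the unit ball. For every fixed bounded $g$, the variable $Z[g]$ now has conditional mean zero given $X$.

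Let $I$ range over the $q$-element subsets of $\{1,\dots,p\}$, and write $x_I=\prod_{a\in I}x_a$. For signs $\theta=(\theta_I)$, let $G_\theta$ be the law of $\delta s$ when $s$ has density $1+M^{-1}\sum_I\theta_Is_I$ with respect to the uniform distribution on $\{-1,1\}^p$. This is a probability measure on $K$.

Expand $\phi(y-\delta x^\T s)$ to order $q$ in $\delta$. The uniform distribution and $\nu$ have the same moments up to order $q$. Under the uniform distribution, $s_I(x^\T s)^j$ has mean $0$ for $j<q$ and mean $q!\,x_I$ for $j=q$. Hence, with $\chi_I=-x_I\phi^{(q)}(y)$,
\begin{equation}\label{eq:taylor}
g_\theta:=f^{G_\theta}-f^{G^*}=\alpha\sum_I\theta_I\chi_I+\rho_0+\frac1M\sum_I\theta_I\rho_I.
\end{equation}
The remainders $\rho_0$ and $\rho_I$ do not depend on $\theta$. As functions of $y$, they are bounded by $C(\delta\|x\|_1)^{q+1}$ in both the supremum norm and the $L^2$ norm.

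\emph{The gain.} Choose $\theta_I$ to be the sign of $S_I:=P_nZ[\chi_I]$. When $\delta\|x\|_1\le1$, the conditional variance of $\phi^{(q)}(Y)$ given $X=x$ is at least $\min_{|a|\le1}\operatorname{Var}\phi^{(q)}(a+\epsilon)>0$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, $\E[X_I^2\mathbf 1\{\delta\|X\|_1\le1\}]\ge1/2$ for large $p$. Thus $\E S_I^2\ge c/n$ and $\E S_I^4\le C/n^2$. H\"older's inequality gives $\E|S_I|\ge c_1/\sqrt n$, where $c_1$ does not depend on $c_0$.

By \eqref{eq:small}, each remainder $\rho$ in \eqref{eq:taylor} satisfies $\E|P_nZ[\rho]|\le C/n$ and $PN[\rho]\le C/n$. The matrix $\Gamma=(P_nx_Ix_{I'})_{I,I'}$ has the identity as its mean, and its entries have variance at most $C/n$. Bounding its deviation in Frobenius norm gives $\E\|\Gamma\|_{\mathrm{op}}\le1+CM/\sqrt n\le C$. It follows that
\[
\E P_n\big(2Z[g_\theta]-N[g_\theta]\big)\ge\frac{2c_1\alpha M}{\sqrt n}-C\alpha^2M-\frac Cn\ge\frac{cM}n,
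\]
provided $c_0$ is small and $p$ is large. The function $\hat g=f^{\hat G}-f^{G^*}$ maximizes $P_n(2Z[g]-N[g])$ over the model, and $N[\hat g]\ge0$. Therefore
\begin{equation}\label{eq:gain}
\E P_nZ[\hat g]\ge ck^2p/n.
\end{equation}

\emph{The error.} We have $PZ[\hat g]=0$. Use \eqref{eq:fourier}, then \eqref{eq:Xit} with $m_t\le k^2$, and then the Cauchy--Schwarz inequality on $[-t_n,t_n]$. This yields
\[
\E P_nZ[\hat g]\le CL^{9/4}k\sqrt{\frac pn}\;\E\,\DD(f^{\hat G},f^{G^*})+CL^{7/2}\frac{kp}n.
\]
Here $L\le3\log n\le3p^{1/4}$ and $k\ge p$. For large $p$, the last term is thus at most half of the lower bound in \eqref{eq:gain}. Hence $\E\,\DD(f^{\hat G},f^{G^*})\ge cL^{-9/4}k\sqrt{p/n}$, and Jensen's inequality finishes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:tv}, \ref{cor:sub} and \ref{cor:mix}}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Let $E_x$ be the union of the intervals of radius $\sqrt{2\log n}$ about the $k$ component means at $x$. The density $f_x^{G^*}$ has mass at most $1/n$ outside $E_x$. Thus
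\[
\frac12\int|f_x^{\hat G}-f_x^{G^*}|=\int(f_x^{G^*}-f_x^{\hat G})_+\le\Big\{|E_x|\int(f_x^{\hat G}-f_x^{G^*})^2\Big\}^{1/2}+\frac1n.
\]
Since $|E_x|\le Ck\sqrt L$, the result follows from Theorem~\ref{thm:oracle} with $G_0=G^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
Let $\beta_0$ be a support point of $G^*$, and write the affine subspace as $\beta_0+S$. Fix an integer $\ell\ge1$. By Carath\'eodory's theorem, some $G_0$ with at most $\ell^s$ atoms in the support of $G^*$ has the same moments of order below $\ell$. Expand $\phi(y-x^\T\beta)$ about $\beta_0$ and use $\int(\phi^{(\ell)})^2\le\ell!$ to obtain
\[
\Big\{\int(f_x^{G_0}-f_x^{G^*})^2\Big\}^{1/2}\le\frac{2(\rho\|x_S\|)^\ell}{\sqrt{\ell!}}\le2\Big(\frac{e\rho^2\|x_S\|^2}{\ell}\Big)^{\ell/2}.
\]
The left side is always at most $2$, and $\|X_S\|^2\le C(s+\log n)$ with probability at least $1-1/n$. Taking $\ell=\lceil C\rho^2(s+\log n)\rceil$ with a large constant gives $\DD^2(f^{G_0},f^{G^*})\le C/n$. Now apply Theorem~\ref{thm:oracle} with $k\le\ell^s$.
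\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Take $G_0=G^*$. By \eqref{eq:fourier}, some $t\in[1,2]$ satisfies $\varepsilon:=\|h_t\|\le C\DD(f^{\hat G},f^{G^*})$. Dilating both measures by $t$ decreases neither $\mathfrak W$ nor the separation, so we may assume $t=1$. By \eqref{eq:d2},
\[
\bar d:=\int d(\beta)\,d\hat G\le(6\sqrt k\,\varepsilon)^{1/2}.
\]

Move the mass of $\hat G$ to the nearest atoms of $G^*$, at transport cost $\bar d$, and call the result $\tilde G$. Let $a\in\R^k$ be the difference between the weight vectors of $\tilde G$ and $G^*$. The bounds \eqref{eq:sep} also hold for the kernel $\langle e_\beta,e_{\beta'}\rangle=\kappa(\beta,\beta')^2$. So the Gram matrix of $e_{\beta_1},\dots,e_{\beta_k}$ has off-diagonal row sums at most $1/10$, and $\sum_l|\langle e_\beta-e_{\beta_j},e_{\beta_l}\rangle|\le2d(\beta)$ when $\beta_j$ is nearest to $\beta$. Hence
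\[
\frac12\|a\|_1\le\sum_l|\langle\varphi_{\tilde G}-\varphi_{G^*},e_{\beta_l}\rangle|\le2\bar d+\sum_l|\langle h_1,e_{\beta_l}\rangle|\le2\bar d+\sqrt{2k}\,\varepsilon.
\]
It follows that $\mathfrak W(\hat G,G^*)\le\min\{1,\bar d+\|a\|_1\}\le C(\sqrt k\,\varepsilon)^{1/2}$. Raise this to the fourth power and apply Theorem~\ref{thm:oracle}.
\end{proof}

\end{document}
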